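# q-Learning from One Random Grid: An Exact Martingale Characterization and Its Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia and Zhou (2023) characterize the value function and the q-function of an entropy-regularized diffusion control problem by a martingale condition. That condition must hold exactly, in continuous time, from every initial state and on every sampling grid. We show that one initial state, one Poisson grid of arbitrary intensity, and the observations at the grid points suffice. A discrete-time martingale condition then identifies the continuous-time functions on the reachable set with no discretization error, on-policy or off-policy, and with controlled and possibly degenerate volatility. We also make the characterization quantitative. Under Lipschitz bounds, a martingale defect $\varepsilon$ implies value and policy errors of order at most $(\log\log(1/\varepsilon))^2/\sqrt{\log(1/\varepsilon)}$. This is optimal up to the iterated logarithm, and it improves to a power of $\varepsilon$ if one action is uniformly nondegenerate. Finally, $p+1$ random test functions globally identify a $p$-dimensional parameter and give a root-$N$ consistent estimator at any fixed sampling intensity.

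## 1 Introduction

A large part of continuous-time reinforcement learning (RL) rests on the exploratory formulation of Wang et al. (2020) and the martingale approach of Jia and Zhou (2022). Within this framework, Jia and Zhou (2023) introduce the q-function and prove their main result, Theorems 7 and 9 of that paper. A suitably normalized pair $(\hat J,\hat q)$ consists of the value function and the q-function if and only if

$$e^{-\beta s}\hat J(s,X_s)+\int_t^s e^{-\beta u}(r-\hat q)(u,X_u,A_u)\,du \tag{1}$$

is a martingale along the state–action process $(X,A)$ of a behavior policy.

In its corrected form (Jia and Zhou, 2025), the theorem requires this property for every initial pair $(t,x)$ and every grid on which actions are sampled. Moreover, (1) involves the whole path between grid points. A learning agent typically has one initial state, one sampling scheme and finitely many observations per episode, and she can enforce the condition only approximately. The difference is visible in Jia and Zhou (2023, Section 7.3), where q-learning on a coarse grid converges to the wrong limit.

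Later work addresses neighboring issues. Asero et al. (2026) remove the smoothness of $\hat J$ when the volatility is uncontrolled and elliptic, but their martingale conditions remain in continuous time. Jia et al. (2025) bound the bias of discretized martingale conditions by a multiple of the mesh. Tang and Zhou (2024), Mou (2026) and Yao et al. (2026) obtain learning guarantees for uncontrolled elliptic volatility, each with a discretization error that vanishes only with the mesh. Guo et al. (2026) study regret in finite Markov decision processes with Poisson decision epochs. We know of no exact characterization from low-frequency data, and of no stability estimate that covers degenerate controlled diffusions.

This leaves three questions. Can finitely many observations per episode, from a single initial state, characterize the continuous-time q-function exactly? What follows if the condition holds only approximately? How many test functions are needed to enforce it?

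We answer them in turn. First, on a Poisson grid of any intensity, a modified temporal difference is a martingale difference if and only if the candidate is correct on the reachable set (Theorem 4). This implies the identification statements of Jia and Zhou for $\hat q$ of polynomial growth, and it fails on deterministic grids. Second, we determine the modulus of stability up to an iterated logarithm (Theorems 5 and 7). No bound on a density ratio between state distributions is assumed, and such a ratio need not exist. The main ingredient is a quantitative support theorem for controlled degenerate diffusions (Proposition 6). Third, one more test function than the number of parameters suffices (Theorem 8).

Several ideas are borrowed. Duffie and Glynn (2004) use Poisson sampling to obtain exact moment conditions for uncontrolled Markov processes. Kharroubi and Pham (2015) randomize controls by a Poisson measure to represent Hamilton–Jacobi–Bellman equations. Exponential test functions come from Bierens (1990), and our dimension count is in the spirit of Sontag (2002).

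Section 2 sets up the problem. Section 3 gives the exact characterization, Section 4 its stability, and Section 5 an algorithm. Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

Fix a horizon $T>0$, a discount rate $\beta\ge0$, a temperature $\gamma>0$ and a closed action set $\mathcal A\subset\mathbb R^m$. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 2.1 Exploratory formulation

The state $X\in\mathbb R^d$ follows

$$dX_s=b(s,X_s,A_s)\,ds+\sigma(s,X_s,A_s)\,dW_s,$$

where $W$ is an $n$-dimensional Brownian motion. We write $X^{t,x,a}$ for the solution from $(t,x)$ under the constant action $a$, and set $\mathcal L^af=\partial_tf+b\cdot\partial_xf+\frac12\operatorname{tr}(\sigma\sigma^\top\partial_x^2f)$. The running and terminal rewards are $r$ and $h$. Our standing assumption is that of Jia and Zhou (2023).

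**Assumption 1.** The functions $b,\sigma,r,h$ are continuous. The functions $b,\sigma$ are Lipschitz and of linear growth in $x$, uniformly in $(t,a)$. The functions $r,h$ have polynomial growth in $(x,a)$.

A policy $\pi(\cdot|t,x)$ is a measurable family of probability densities on $\mathcal A$. Its exploratory state $\tilde X^\pi$ is the diffusion with drift $\int b\,\pi\,da$ and diffusion matrix $\int\sigma\sigma^\top\pi\,da$.

**Definition 1.** A policy is *admissible*, written $\pi\in\Pi$, if

1. each $\pi(\cdot|t,x)$ has support $\mathcal A$ and is continuous in $(t,x)$ in total variation;
2. its entropy and each of its moments have polynomial growth in $x$;
3. $\tilde X^\pi$ exists and is unique in law from every initial pair.

The value function of $\pi$ is

$$J(t,x;\pi)=\mathbb E_{t,x}\Big[\int_t^Te^{-\beta(s-t)}\!\int_{\mathcal A}\big[r(s,\tilde X_s^\pi,a)-\gamma\log\pi(a|s,\tilde X_s^\pi)\big]\pi(a|s,\tilde X_s^\pi)\,da\,ds+e^{-\beta(T-t)}h(\tilde X_T^\pi)\Big],$$

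and $J^*=\sup_{\pi\in\Pi}J(\cdot,\cdot;\pi)$. For $t<T$, the q-function is

$$q(t,x,a;\pi)=\lim_{u\downarrow0}\frac1u\,\mathbb E\Big[\int_t^{t+u}e^{-\beta(s-t)}r(s,X_s^{t,x,a},a)\,ds+e^{-\beta u}J(t+u,X_{t+u}^{t,x,a};\pi)-J(t,x;\pi)\Big], \tag{2}$$

and $q^*$ is defined in the same way from $J^*$. For a smooth value function $J$, this limit is the usual expression $\mathcal L^aJ-\beta J+r$.

**Definition 2.** A *candidate* is a pair $(\hat J,\hat q)$ of continuous functions of polynomial growth, on $[0,T]\times\mathbb R^d$ and $[0,T]\times\mathbb R^d\times\mathcal A$ respectively, with $\hat J\in C^{1,2}([0,T)\times\mathbb R^d)$ and $\hat J(T,\cdot)=h$. Its *residual* is

$$g=\mathcal L^a\hat J-\beta\hat J+r-\hat q .$$

The candidate is *normalized for* $\pi\in\Pi$ if $\int(\hat q-\gamma\log\pi)\pi\,da\equiv0$. It is a *Gibbs candidate* if $\hat\pi=\exp(\hat q/\gamma)$ belongs to $\Pi$.

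### 2.2 Sampling on a Poisson grid

Fix an initial state $x_0$, an intensity $\lambda>0$ and a behavior policy $\pi'\in\Pi$. Take a Poisson process of intensity $\lambda$, independent of $W$. Let $\tau_0=0$, and let $\tau_k$ be the minimum of $T$ and the $k$th arrival time.

At time $\tau_k$, an action $a_k\sim\pi'(\cdot|\tau_k,X_{\tau_k})$ is drawn with fresh randomness and held until $\tau_{k+1}$. From now on $(X,A)$ denotes the resulting process with $X_0=x_0$. The $\sigma$-algebra $\mathcal F_t$ is generated by $W$, the arrivals and the actions up to time $t$.

The agent observes $Z_k=(\tau_k,X_{\tau_k},a_k)$ and the reward rate $r(\tau_{k+1},X_{\tau_{k+1}},a_k)$ just before each switch. Put $\mathcal G_k=\sigma(Z_0,\dots,Z_k)$. An episode contains $1+\lambda T$ transitions on average.

### 2.3 The reachable set

Let $\nu(dt,dx)=\mathbb P(X_t\in dx)\,dt$, and let $\mathcal R$ be the support of $\nu$ in $[0,T)\times\mathbb R^d$. We call a set *invariant* for a family of processes if each of them, started in the set, almost surely has its time–state pair in the set at all later times before $T$.

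**Lemma 3.** The set $\mathcal R$ is the smallest relatively closed subset of $[0,T)\times\mathbb R^d$ that contains $(0,x_0)$ and is invariant under all constant actions. In particular, it does not depend on $\lambda$ or $\pi'$. It is also invariant for $\tilde X^\pi$, for every $\pi\in\Pi$.

Changing $r$ outside $\mathcal R$ affects neither the data nor the control problem started at $(0,x_0)$. Hence $\mathcal R$ is the natural domain for identification.

## 3 Martingale Characterization on One Grid: The Theory

### 3.1 The exact characterization

For a candidate $(\hat J,\hat q)$, define the temporal differences

$$\delta_k=e^{-\beta\tau_{k+1}}\Big[\hat J(\tau_{k+1},X_{\tau_{k+1}})+\frac1\lambda(r-\hat q)(\tau_{k+1},X_{\tau_{k+1}},a_k)\,\mathbf 1_{\{\tau_{k+1}<T\}}\Big]-e^{-\beta\tau_k}\hat J(\tau_k,X_{\tau_k}), \tag{3}$$

and let $M_k=\sum_{i<k}\delta_i$. The running term is evaluated at the end of the holding interval, under the old action. Its weight is $1/\lambda$, whatever the realized length of the interval. Computing (3) requires no knowledge of $b$, $\sigma$ or $\pi'$.

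**Theorem 4.** Let $x_0\in\mathbb R^d$, $\lambda>0$ and $\pi'\in\Pi$ be arbitrary.

(i) Let $(\hat J,\hat q)$ be a candidate normalized for $\pi\in\Pi$. Then $M$ is a $\{\mathcal G_k\}$-martingale if and only if $\hat J=J(\cdot,\cdot;\pi)$ on $\mathcal R$ and $\hat q=q(\cdot,\cdot,\cdot;\pi)$ on $\mathcal R\times\mathcal A$.

(ii) Let $(\hat J,\hat q)$ be a Gibbs candidate. Then $M$ is a $\{\mathcal G_k\}$-martingale if and only if $\hat J=J^*$ on $\mathcal R$ and $\hat q=q^*$ on $\mathcal R\times\mathcal A$. In this case $\hat\pi$ is optimal from every point of $\mathcal R$.

The functions identified are those of the continuous-time problem, however small $\lambda$ is.

To recover the identification statements of Jia and Zhou, suppose that (1) is a martingale from $(t,x)$ on every grid. Conditioning on the arrivals shows that its increment over $[\tau_k,\tau_{k+1}]$ has mean zero given $\mathcal G_k$. By (9) below, so does $\delta_k$. Theorem 4, with $(t,x)$ in place of $(0,x_0)$, then identifies both functions at $(t,x)$. The only requirement on the candidate that we have added is polynomial growth of $\hat q$.

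### 3.2 Deterministic grids

Neither discrete observation nor a single initial state is sufficient on a deterministic grid. The first example is an instance of aliasing (Phillips, 1973).

**Example 1.** Identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal A=[-1,1]$, $r=0$, $\beta=0$, $h(x)=\operatorname{Re}x$ and a uniform grid of mesh $\Delta$. Choose $\omega\ne0$ with $e^{i\omega\Delta}=1$, and consider the two models $dX=(i\omega X\pm a)\,dt+dW$ with planar $W$.

In both models, the increments over the grid are independent $\mathcal N(0,\Delta I)$ vectors whatever the actions, so the data have the same law. Yet $J^*=\operatorname{Re}(e^{i\omega(T-t)}x)+f(t)$ and $q^*=\pm a\cos(\omega(T-t))+f'(t)$ for some function $f$. No method can identify $q^*$ from these data.

**Example 2.** Take $d=3$, $T=2$, $\mathcal A=[-1,1]$, $b=(a,|a|,|x^1|)$, and let $\sigma,\beta,h,x_0$ be zero. Under the uniform policy, the exploratory state is $(0,\frac12,0)$ at time 1. No ordinary control reaches this point, because $X^3_1=0$ forces $a=0$ almost everywhere on $[0,1]$.

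On a fixed grid, the attainable time–state pairs form a compact set, which therefore misses a neighborhood of that point. Let $\varphi\ge0$ be continuous, supported in this neighborhood and positive at the point. Put $\hat J=0$, $\hat q=-\gamma\log2$ and $r=\hat q+\varphi$. Then (1) vanishes identically from $(0,0)$ on this grid, although $J^*(0,0)>0$.

## 4 Stability When the Martingale Condition Holds Approximately

We measure the failure of the martingale condition by the *defect*

$$\sum_{k\ge0}\mathbb E\big|\mathbb E[\delta_k|\mathcal G_k]\big|=\sup_{|\xi|\le1}\mathbb E\sum_{k\ge0}\xi(Z_k)\delta_k ,$$

where the equality follows from (9). It is the largest violation of an orthogonality condition by a test function bounded by one.

A residual can be arbitrarily large on a rarely visited set, so some a priori regularity is needed.

**Assumption 2.** There is a constant $L$ such that:

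(i) $\mathcal A$ is compact and convex with nonempty interior, and $b,\sigma,\partial_x\sigma$ are bounded by $L$ and $L$-Lipschitz in $(t,x,a)$;

(ii) $\pi'\ge1/L$;

(iii) the residual $g$ is bounded by $L$ and $L$-Lipschitz in $(t,x,a)$.

Given (i), condition (iii) holds for some $L$ if $r-\hat q$, $\hat J$, $\partial_t\hat J$, $\partial_x\hat J$ and $\partial_x^2\hat J$ are bounded and Lipschitz. No smoothness of $J^*$ is assumed. Put

$$\Psi(\varepsilon)=\frac{(\log\log(1/\varepsilon))^2}{\sqrt{\log(1/\varepsilon)}}.$$

**Theorem 5.** Let Assumption 2 hold, and let the defect be at most $\varepsilon\in(0,e^{-e}]$. There is a constant $C$, depending only on $L,\lambda,\beta,T,\mathcal A,d,n$, such that

$$\sup_{\pi\in\Pi}\mathbb E_{0,x_0}\int_0^T\sup_{a\in\mathcal A}|g(s,\tilde X_s^\pi,a)|\,ds\le C\Psi(\varepsilon). \tag{4}$$

Moreover:

(i) If the candidate is normalized for $\pi$, then $|\hat J(0,x_0)-J(0,x_0;\pi)|\le C\Psi(\varepsilon)$.

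(ii) If it is a Gibbs candidate, then

$$|\hat J(0,x_0)-J^*(0,x_0)|\le C\Psi(\varepsilon),\qquad J^*(0,x_0)-J(0,x_0;\hat\pi)\le2C\Psi(\varepsilon).$$

(iii) If $\sigma\sigma^\top(\cdot,\cdot,a_*)\succeq I/L$ for one action $a_*$, then $\Psi(\varepsilon)$ can be replaced throughout by $\varepsilon^\kappa$, where $\kappa>0$ depends on the same quantities as $C$.

The constants do not depend on the temperature. The difficulty in (4) is that the law of $\tilde X^\pi_s$ can be singular with respect to the data, as in Example 2, so a change of measure is unavailable. Instead we show that every exploratory state is close to points whose neighborhoods the data visit with a probability that we can bound from below.

**Proposition 6.** Let Assumption 2(i)–(ii) hold. There are constants $C_0$ and $C$ with the following property. For all sufficiently large integers $K$, with $\Delta=T/K$ and $t_k=k\Delta$, the sets

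$$S_k=\big\{x\in\mathbb R^d:\ \mathbb P(|X_{t_k}-x|\le\Delta^2)\ge K^{-C_0k}\big\},\qquad 0\le k\le K,$$

are nonempty and compact, and

$$\sup_{\pi\in\Pi}\max_{k\le K}\ \mathbb E_{0,x_0}\big[\operatorname{dist}(\tilde X^\pi_{t_k},S_k)^2\big]\le C\,\frac{(\log K)^3}{K}.$$

This is a quantitative, controlled counterpart of the support theorem of Stroock and Varadhan (1972). The proof selects the actions and the Brownian increments together, using knowledge of the exploratory path over the next step. This gives the exponent $1/2$, compared with the exponent $1/4$ that Jakobsen et al. (2019) obtain for approximation by piecewise constant controls.

The next result shows that the exponent in Theorem 5 cannot be improved.

**Theorem 7.** Fix $\lambda>0$. There are dynamics satisfying Assumption 2(i), and a constant $c>0$, with the following property. For every sufficiently small $\varepsilon>0$ and every $\gamma>0$, there are a reward and a Gibbs candidate, with residual bounded by 2 and 2-Lipschitz, such that under every behavior policy:

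(i) the defect is at most $\varepsilon$, whereas $J^*(0,x_0)-\hat J(0,x_0)\ge c/\sqrt{\log(1/\varepsilon)}$;

(ii) there is a second reward for which the candidate is exactly optimal, and the laws of an episode under the two rewards differ by at most $\varepsilon$ in total variation.

If $\gamma$ is small enough, depending on $\varepsilon$, one can also arrange that $J^*(0,x_0)-J(0,x_0;\hat\pi)\ge c/\sqrt{\log(1/\varepsilon)}$.

By (ii), the logarithmic modulus is a property of the data and not of our particular test. In the worst case, any procedure that certifies a value to accuracy $\eta$ from such episodes needs at least $\exp(c/\eta^2)$ of them.

## 5 A q-Learning Algorithm with Finitely Many Test Functions

Jia and Zhou (2023, Section 4.1) caution that their standard test functions do not guarantee the martingale condition. The same identification problem is known for conditional moment models (Domínguez and Lobato, 2004). Theorem 4 allows us to resolve it for parametric families.

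**Assumption 3.** The pairs $(J^\theta,q^\theta)$, indexed by $\theta$ in an open set $O\subset\mathbb R^p$, are Gibbs candidates, and:

(i) they and their $\theta$-gradients are jointly continuous and have polynomial growth, locally uniformly in $\theta$, and $\partial_\theta J^\theta\in C^{1,2}([0,T)\times\mathbb R^d)$;

(ii) exactly one $\theta^*\in O$ satisfies $(J^{\theta^*},q^{\theta^*})=(J^*,q^*)$ on $\mathcal R\times\mathcal A$;

(iii) the $p$ partial derivatives of $(J^\theta,q^\theta)$ at $\theta^*$ are linearly independent on $\mathcal R\times\mathcal A$.

Conditions (ii) and (iii) say that the family contains the solution and has no redundant parameter.

Let $\Theta\subset O$ be a compact convex set containing $\theta^*$. For $w\in\mathbb R^{1+d+m}$, put

$$F(\theta,w)=\mathbb E\sum_{k\ge0}e^{w\cdot\arctan Z_k}\,\delta_k^\theta ,$$

where $\arctan$ acts coordinatewise. The algorithm has three steps.

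1. Draw $w_0,\dots,w_p$ independently from a distribution with a density.
2. Collect $N$ independent episodes, and let $F_N$ be the empirical version of $F$.
3. Return a measurable minimizer $\hat\theta_N$ of $\sum_{j=0}^pF_N(\theta,w_j)^2$ over $\Theta$.

**Theorem 8.** Let Assumption 3 hold. For Lebesgue-almost every $(w_0,\dots,w_p)$, the equations $F(\theta,w_j)=0$, $0\le j\le p$, have the unique solution $\theta^*$ in $O$, and

$$\mathbb E|\hat\theta_N-\theta^*|\le C/\sqrt N .$$

The constant depends on the problem, the family, the sampling scheme and the $w_j$, but not on $N$.

Assumption 2 is not needed here, and $\lambda$ stays fixed as $N\to\infty$.

## 6 Conclusion

Randomizing the grid turns the martingale characterization of q-learning into an exact statement about finitely many observations per episode from one initial state. The characterization is stable, with a logarithmic modulus for general controlled diffusions and a Hölder modulus when one action is uniformly nondegenerate.

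Three limitations remain. Our upper and lower bounds differ by the factor $(\log\log(1/\varepsilon))^2$. The lower bound for the policy error uses a small temperature, so a better policy bound at fixed $\gamma$ is not excluded. We have also kept the requirement that $\hat J$ be smooth.

## Appendix. Proofs of Statements

We use the standard consequences of Assumption 1 without comment. The running maximum of each state process has moments of all orders, with bounds that are polynomial in the initial state and uniform over actions and grids. Also, $X^{t,x,a}$ is continuous in $(t,x,a)$ in every $L^p$.

For Borel $f\ge0$, the compensation formula for the Poisson process gives

$$\mathbb E\sum_{k\ge1}f(Z_k)\mathbf 1_{\{\tau_k<T\}}=\lambda\iint f(t,x,a)\,\pi'(a|t,x)\,da\,\nu(dt,dx). \tag{5}$$

The measure on the right has support $\mathcal R\times\mathcal A$, because every $\pi'(\cdot|t,x)$ has support $\mathcal A$. For Borel $\varphi\ge0$, splitting $[0,T]$ at the arrivals gives

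$$\mathbb E\sum_{k\ge0}\mathcal K\varphi(Z_k)=\int\varphi\,d\nu,\qquad \mathcal K\varphi(t,x,a):=\mathbb E\int_t^Te^{-\lambda(s-t)}\varphi(s,X_s^{t,x,a})\,ds. \tag{6}$$

### Proof of Lemma 3

Let $\varphi=1\wedge\operatorname{dist}(\cdot,\mathcal R)$. Since $\int\varphi\,d\nu=0$ and paths are continuous, almost surely $(s,X_s)\in\mathcal R$ for all $s<T$. In particular $(0,x_0)\in\mathcal R$.

By (5) and (6), the continuous function $\mathcal K\varphi$ vanishes on $\mathcal R\times\mathcal A$. Hence $\mathcal R$ is invariant under constant actions. Conversely, by induction over the holding intervals, a relatively closed invariant set containing $(0,x_0)$ almost surely contains the path of $X$ before $T$. It therefore contains $\mathcal R$.

Now let $\pi\in\Pi$ and $(t,x)\in\mathcal R$. Sample $\pi$ from $(t,x)$ on a uniform grid of mesh $\Delta$. The resulting processes stay in $\mathcal R$, and their laws are tight by the moment bounds. For $f\in C_c^\infty(\mathbb R^d)$,

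$$\frac1\Delta\int\big(\mathbb Ef(X_{s+\Delta}^{s,y,a})-f(y)\big)\pi(a|s,y)\,da\ \longrightarrow\ \int\mathcal L^af(s,y)\,\pi(a|s,y)\,da$$

boundedly and locally uniformly in $(s,y)$. Indeed, $\mathcal L^af$ is bounded and continuous in $(s,y,a)$, and the measures $\pi(\cdot|s,y)$ are tight for bounded $y$. The limit is continuous in $(s,y)$.

Thus every weak limit as $\Delta\to0$ solves the martingale problem of $\tilde X^\pi$, and by uniqueness it is the law of $\tilde X^\pi$. Passing to the limit gives $\mathbb E\int_t^T\varphi(s,\tilde X_s^\pi)\,ds=0$, which proves invariance. ∎

### Proof of Theorem 4

*Step 1: the conditional mean of $\delta_k$.* Fix $(t,x,a)$, and let $U$ be the process (1) along $X^{t,x,a}$ with constant action $a$. Its running maximum is integrable. For $t<T$,

$$\mathbb E[U_{t+u}-U_t]=e^{-\beta t}g(t,x,a)\,u+o(u). \tag{7}$$

To see this, apply Itô's formula up to the exit from the unit ball around $x$. An exit before $t+u$ has probability $O(u^j)$ for every $j$, so its contribution is negligible by Cauchy–Schwarz.

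Let $\zeta$ be an independent exponential variable of rate $\lambda$, and put $D(t,x,a)=\mathbb E[U_{(t+\zeta)\wedge T}-U_t]$. This function is continuous and vanishes at $t=T$. For any integrable process $f$ independent of $\zeta$,

$$\mathbb E\big[\lambda^{-1}f_{t+\zeta}\mathbf 1_{\{t+\zeta<T\}}\big]=\int_t^Te^{-\lambda(s-t)}\mathbb Ef_s\,ds=\mathbb E\int_t^{(t+\zeta)\wedge T}f_s\,ds. \tag{8}$$

Apply this to the integrand in (1). The strong Markov property gives

$$\mathbb E[\delta_k|\mathcal G_k]=D(Z_k). \tag{9}$$

Since $\zeta$ is memoryless, we also have, for $t\le s\le T$,

$$D(t,x,a)=\mathbb E[U_{(t+\zeta)\wedge s}-U_t]+e^{-\lambda(s-t)}\,\mathbb ED(s,X_s^{t,x,a},a). \tag{10}$$

*Step 2: $M$ is a martingale if and only if $g=0$ on $\mathcal R\times\mathcal A$.* By (5), (9) and continuity, $M$ is a martingale if and only if $D=0$ on $\mathcal R\times\mathcal A$.

Suppose this holds, and let $(t,x)\in\mathcal R$. By Lemma 3 and (10), $\mathbb E[U_{(t+\zeta)\wedge s}-U_t]=0$ for $t<s<T$. Divide by $s-t$ and use (7) to obtain $g(t,x,a)=0$.

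Conversely, let $g=0$ on $\mathcal R\times\mathcal A$ and $(t,x)\in\mathcal R$. By Lemma 3 and Itô's formula, $U$ is a local martingale on $[t,T)$. It is continuous on $[t,T]$ and has an integrable maximum, so it is a martingale on $[t,T]$. Hence $D(t,x,a)=0$.

*Step 3: verification.* Let $\pi\in\Pi$. Along $\tilde X^\pi$, the process

$$e^{-\beta s}\hat J+\int_t^se^{-\beta u}\int(r-\hat q-g)\,\pi\,da\,du$$

is a local martingale. If $g$ is bounded along $\tilde X^\pi$, it has an integrable maximum, and therefore

$$J(t,x;\pi)-\hat J(t,x)=\mathbb E_{t,x}\int_t^Te^{-\beta(s-t)}\int\big[g+\hat q-\gamma\log\pi\big]\pi\,da\,ds. \tag{11}$$

Suppose that $M$ is a martingale and $(t,x)\in\mathcal R$. By Step 2 and Lemma 3, $g$ vanishes along every $\tilde X^\pi$. In case (i), the right side of (11) is then zero. In case (ii), the inner integral equals $-\gamma\,\mathrm{KL}(\pi\|\hat\pi)$, so $J(t,x;\pi)\le\hat J(t,x)$, with equality for $\pi=\hat\pi$. This identifies $\hat J$ on $\mathcal R$ in both cases, and proves the optimality of $\hat\pi$.

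Finally, suppose that $\hat J$ equals the relevant value function on $\mathcal R$. By Lemma 3 and (7), the limit (2) exists on $\mathcal R\times\mathcal A$ and equals $\hat q+g$. It therefore equals $\hat q$ exactly when $g$ vanishes there. Together with Step 2, this gives both implications in (i) and (ii). ∎

### Proof of Proposition 6

Write $\ell=\log K$. Fix $t=t_k$ with $k<K$, and fix $x\in\mathbb R^d$. Let $\sigma_j$ be the columns of $\sigma$. Let $\mathbb V=\mathbb R^d\times\mathbb R^{d\times d}$, a Euclidean space of dimension $d'=d+d^2$ with elements $y=(y^0,y^1)$.

Let $\Gamma(a):\mathbb R^n\to\mathbb V$ be the linear map with $j$th column $(\sigma_j,\partial_x\sigma_j)(t,x,a)$. Put $\iota(a)=\sum_j(\partial_x\sigma_j\,\sigma_j)(t,x,a)$ and $b^\circ(a)=b(t,x,a)-\frac12\iota(a)$. For a finite measure $\mu$ on $\mathcal A$, define

$$G(\mu)=\int\Gamma\Gamma^\top d\mu,\qquad \Phi(\mu,y)=\int b^\circ\,d\mu+y^0+\tfrac12y^1y^0 .$$

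Set $C_1=4d'+16$. We begin with a one-step estimate.

**Lemma 9.** There is a constant $C_2$ such that the following holds for all large $K$, uniformly in $k$ and $x$. Let $\mu$ have mass $\Delta$, let $v\in\mathbb R^d$, and let $y\in\mathbb V$ satisfy

$$y^\top\big(G(\mu)+\Delta^4I\big)^{-1}y\le C_1\ell. \tag{12}$$

Define

$$B=\big\{x+\Phi(\mu,y)+\Lambda+\rho:\ v\cdot\Lambda\ge0,\ |\Lambda|\le C_2\Delta\ell,\ |\rho|\le C_2(\Delta\ell)^{3/2}\big\}.$$

Then $\mathbb P(X_{t+\Delta}\in B\,|\,\mathcal F_t)\ge K^{-C_2}$ on the event $\{|X_t-x|\le\Delta^2\}$.

*Proof. Step 1: an early arrival.* By Chebyshev's inequality, with conditional probability at least $c\Delta^5$ the next arrival $t'$ satisfies $t'\le t+\Delta^5$ and $|X_{t'}-x|\le2\Delta^2$. Condition on such a past, excluding the action drawn at $t'$, and call the resulting law $\mathbb P'$. It suffices to prove the bound under $\mathbb P'$.

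*Step 2: a Milstein expansion.* Let $\mu'$ be the occupation measure of $A$ on $[t',t+\Delta]$, and put

$$Y_s=\int_{t'}^s\Gamma(A_u)\,dW_u,\qquad \Lambda=\frac12\int_{t'}^{t+\Delta}\big(dY^1_s\,Y^0_s-Y^1_s\,dY^0_s\big).$$

For $p\ge2$, the Burkholder–Davis–Gundy inequality holds with constant $C\sqrt p$. It gives successively, for $s\le t+\Delta$,

$$\|X_s-x\|_p+\|Y_s\|_p\le C\sqrt{p\Delta},\qquad \|X_s-x-Y_s^0\|_p+\|\Lambda\|_p\le Cp\Delta .$$

By Taylor's formula, $\sigma_j(s,X_s,A_s)-\sigma_j(t,x,A_s)-\partial_x\sigma_j(t,x,A_s)Y^0_s$ therefore has $L^p$ norm at most $Cp\Delta$. Hence

$$X_{t+\Delta}=x+\int b(t,x,a)\,\mu'(da)+Y^0_{t+\Delta}+\int_{t'}^{t+\Delta}dY_s^1\,Y_s^0+\rho_1,\qquad\|\rho_1\|_p\le C(p\Delta)^{3/2}.$$

Since $d(Y^1Y^0)=dY^1\,Y^0+Y^1\,dY^0+\iota(A_s)\,ds$, this reads

$$X_{t+\Delta}=x+\Phi(\mu',Y_{t+\Delta})+\Lambda+\rho_1. \tag{13}$$

*Step 3: matching $\Phi$.* By Carathéodory's theorem, there is a measure $\sum_{i=1}^{n_0}\bar u_i\,\delta_{\bar a_i}$ of mass $\Delta$ with the same integrals of $b^\circ$ and $\Gamma\Gamma^\top$ as $\mu$. Here $\delta_{\bar a_i}$ is a point mass, $\bar u_i\ge0$, and $n_0$ depends only on $d$.

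A *schedule* is a list $(a_i',u_i)_{i\le n_0}$ of actions and positive durations with $\sum_iu_i=t+\Delta-t'$. When there are exactly $n_0-1$ arrivals in $(t',t+\Delta]$, the action path is a schedule. Let $\mathsf m$ be the product of Lebesgue measure on schedules and Wiener measure for the increments of $W$ on $[t',t+\Delta]$. On this event, the joint law of the schedule and the increments has density at least $\lambda^{n_0-1}e^{-\lambda T}L^{-n_0}$ with respect to $\mathsf m$. Under both measures, $Y_{t+\Delta}$ and $\Lambda$ are the same polynomials in the $\Gamma(a_i')$ and in the increments and Lévy areas of $W$ over the holding intervals.

The schedules with $|a_i'-\bar a_i|\le\Delta^5$ and $|u_i-\bar u_i|\le2\Delta^5$ for all $i$ have Lebesgue measure at least $K^{-C}$, by convexity of $\mathcal A$ and of the simplex. Fix such a schedule and write $G'=G(\mu')$. For large $K$,

$$\Big|\int b^\circ\,d(\mu'-\mu)\Big|+|G'-G(\mu)|\le C\Delta^5\le\Delta^4 .$$

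Put $z=(G'+2\Delta^4I)^{-1}y$. By (12),

$$|G'^{1/2}z|^2+2\Delta^4|z|^2=y^\top z\le C_1\ell .$$

Under Wiener measure, $Y_{t+\Delta}$ has the law of $G'^{1/2}\chi$, with $\chi$ standard Gaussian in $\mathbb V$. The event $|\chi-G'^{1/2}z|\le\Delta^2$ has probability at least $c\Delta^{2d'}e^{-C_1\ell}$. Since $y=G'z+2\Delta^4z$, on this event $|G'^{1/2}\chi-y|\le C\Delta^2\sqrt\ell$. Also, (12) gives $|y|\le C\sqrt{\Delta\ell}\le1$. Consequently, the event

$$E=\big\{|\Phi(\mu',Y_{t+\Delta})-\Phi(\mu,y)|\le\Delta^{3/2}\big\}$$

satisfies $\mathsf m(E)\ge K^{-C}$.

*Step 4: the sign of $\Lambda$.* Reverse the order of the schedule, and replace the Brownian increments by $u\mapsto W_{t+\Delta}-W_{t+\Delta-u}$. This map preserves $\mathsf m$ and reverses the order of the increments of $Y$. It therefore preserves $\mu'$, $Y_{t+\Delta}$ and $E$, and it changes the sign of the antisymmetric integral $\Lambda$.

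Thus $\mathsf m(E\cap\{v\cdot\Lambda\ge0\})\ge\mathsf m(E)/2$, and so $\mathbb P'(E\cap\{v\cdot\Lambda\ge0\})\ge K^{-C_3}$ for some constant $C_3$.

Take $p=(C_3+1)\ell$. By Markov's inequality, each of the events $\{|\Lambda|>e\|\Lambda\|_p\}$ and $\{|\rho_1|>e\|\rho_1\|_p\}$ has $\mathbb P'$-probability at most $K^{-C_3-1}$. Removing these two events and using (13) proves the lemma. ∎

We now prove the proposition, with $C_0=C_2+2d+1$. The sets $S_k$ are closed and bounded, and $x_0\in S_0$.

Let $x\in S_k$, and let $B$ be as in Lemma 9. Then $\mathbb P(X_{t_{k+1}}\in B)\ge K^{-C_0k-C_2}$. For large $K$, the set $B$ lies in the unit ball around $x$, so it can be partitioned into at most $CK^{2d}$ Borel sets of diameter at most $\Delta^2$. One of them has probability at least $K^{-C_0(k+1)}$, and its points belong to $S_{k+1}$. Hence

$$B\cap S_{k+1}\ne\emptyset. \tag{14}$$

Taking $y=0$ shows by induction that all the $S_k$ are nonempty.

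Fix $\pi\in\Pi$ and write $\tilde X=\tilde X^\pi$. We use the representation theorem for relaxed martingale problems of El Karoui and Méléard (1990). On an extension of the probability space, there is a vector $\mathcal M$ of $n$ orthogonal continuous martingale measures, each with intensity $\pi(a|s,\tilde X_s)\,da\,ds$, such that the martingale part of $\tilde X$ is $\iint\sigma(s,\tilde X_s,a)\,\mathcal M(da,ds)$.

Let $t=t_k$, and let $\mathbb E_t$ denote conditional expectation at time $t$ on this space. Let $x$ be a measurably chosen nearest point of $S_k$ to $\tilde X_t$. Put

$$v=\tilde X_t-x,\qquad \mu(da)=\int_t^{t+\Delta}\pi(a|s,\tilde X_s)\,ds\,da,\qquad\tilde Y=\int_t^{t+\Delta}\!\!\int\Gamma(a)\,\mathcal M(da,ds).$$

The quadratic variation of $\tilde Y$ is $G=G(\mu)$.

We check (12) by the method of mixtures (de la Peña et al., 2004). For each $\vartheta\in\mathbb V$, we have $\mathbb E_t\exp(\vartheta\cdot\tilde Y-\frac12\vartheta^\top G\vartheta)=1$. Integrating over $\vartheta\sim\mathcal N(0,\Delta^{-4}I)$ gives

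$$\mathbb E_t\Big[\det(I+\Delta^{-4}G)^{-1/2}\exp\big(\tfrac12\tilde Y^\top(G+\Delta^4I)^{-1}\tilde Y\big)\Big]=1 .$$

The determinant is at most $K^{4d'}$ for large $K$. So $\tilde Y$ violates (12) with conditional probability at most $K^{2d'-C_1/2}=K^{-8}$. Let $y=\tilde Y$ when (12) holds and $y=0$ otherwise. By Hölder's inequality, $\Phi(\mu,y)-\Phi(\mu,\tilde Y)$ has conditional $L^2$ norm at most $C\Delta^2$.

Next,

$$\begin{aligned}\tilde X_{t+\Delta}-\tilde X_t-\Phi(\mu,\tilde Y)={}&\int_t^{t+\Delta}\!\!\int\big[b(s,\tilde X_s,a)-b(t,x,a)\big]\pi(a|s,\tilde X_s)\,da\,ds\\&+\int_t^{t+\Delta}\!\!\int\big[\sigma(s,\tilde X_s,a)-\sigma(t,x,a)\big]\mathcal M(da,ds)-\frac12\Big(\tilde Y^1\tilde Y^0-\int\iota\,d\mu\Big).\end{aligned}$$

The last two terms have conditional mean zero, and the last has conditional second moment at most $C\Delta^2$. Therefore $\Xi=\tilde X_{t+\Delta}-\tilde X_t-\Phi(\mu,y)$ satisfies

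$$|\mathbb E_t\Xi|\le C\Delta(|v|+\sqrt\Delta),\qquad\mathbb E_t|\Xi|^2\le C\Delta(|v|^2+\Delta).$$

Statement (14) is deterministic, so we may apply it to each realization of $(x,\mu,y,v)$. It gives a point $x'\in S_{k+1}$ with $\tilde X_{t+\Delta}-x'=v+\Xi-\Lambda-\rho$, where $\Lambda$ and $\rho$ obey the constraints defining $B$. Because $v\cdot\Lambda\ge0$,

$$\operatorname{dist}(\tilde X_{t+\Delta},S_{k+1})^2\le|v|^2+2v\cdot\Xi+3|\Xi|^2+C|v|(\Delta\ell)^{3/2}+C\Delta^2\ell^2 .$$

Both sides are measurable, so no measurable choice of $x'$ is needed. Use $|v|(\Delta\ell)^{3/2}\le\Delta|v|^2+\Delta^2\ell^3$ and take expectations. The numbers $e_k=\mathbb E\operatorname{dist}(\tilde X_{t_k},S_k)^2$ satisfy $e_0=0$ and

$$e_{k+1}\le(1+C\Delta)e_k+C\Delta^2\ell^3 .$$

Hence $e_k\le C\Delta\ell^3$, uniformly in $k$ and $\pi$. ∎

### Proof of Theorem 5

Write $\bar f(t,x)=\sup_a|f(t,x,a)|$. If $f$ is bounded and Lipschitz in $a$, then $|f|\ge\bar f/2$ within distance $c\bar f$ of a maximizer. Since $\mathcal A$ is a convex body, it follows that

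$$\bar f^{\,m+1}\le C\int_{\mathcal A}|f|\,da. \tag{15}$$

*Step 1: the residual along the data.* Because $g$ is bounded, Itô's formula and (8) give

$$D(t,x,a)=\mathbb E\int_t^Te^{-\lambda(s-t)-\beta s}g(s,X_s^{t,x,a},a)\,ds. \tag{16}$$

Thus $D$ is bounded and Lipschitz in $a$. By (5), (9), (15) and Hölder's inequality, $\int\bar D\,d\nu\le C\varepsilon^{1/(m+1)}$.

For $s=t+u$, the first term on the right of (10) equals $e^{-\beta t}g(t,x,a)\,u+O(u^{3/2})$, uniformly in $(t,x,a)$. Let $0<\eta\le1$ and $t\le T-2\eta$. Dividing by $u$ and averaging over $u\in[\eta,2\eta]$ yields

$$|g(t,x,a)|\le C\big(\eta^{-1}\bar D(t,x)+\eta^{-2}\mathcal K\bar D(t,x,a)+\sqrt\eta\big).$$

Integrate against $\pi'\,da\,d\nu$ and use (5) and (6). The times $t>T-2\eta$ contribute at most $C\eta$, so

$$\iint|g|\,\pi'\,da\,d\nu\le C\big(\eta^{-2}\varepsilon^{1/(m+1)}+\sqrt\eta\big).$$

Choose $\eta=\varepsilon^{2/(5(m+1))}$ and apply (15) to $g$. We obtain

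$$\int\bar g\,d\nu\le C\varepsilon^\alpha,\qquad\alpha=\frac1{5(m+1)^2}. \tag{17}$$

*Step 2: proof of (4).* Let $k<K$ and $x\in S_k$. On the event $\{|X_{t_k}-x|\le\Delta^2\}$, we have $\mathbb E[\bar g(s,X_s)|\mathcal F_{t_k}]\ge\bar g(t_k,x)-C\sqrt\Delta$ for $s\in[t_k,t_{k+1})$. This event has probability at least $K^{-C_0K}$, so (17) implies

$$\bar g(t_k,x)\le C\sqrt\Delta+C\varepsilon^\alpha K^{C_0K+1}.$$

Take $K=\lfloor c\log(1/\varepsilon)/\log\log(1/\varepsilon)\rfloor$, with $c$ so small that $\varepsilon^\alpha K^{C_0K+2}\le1$ for small $\varepsilon$. Then $\bar g(t_k,\cdot)\le C\sqrt\Delta$ on $S_k$. By the Lipschitz bound and Proposition 6, for every $\pi$ and $s\in[t_k,t_{k+1})$,

$$\mathbb E\,\bar g(s,\tilde X_s^\pi)\le C\sqrt\Delta+L\,\mathbb E\operatorname{dist}(\tilde X_{t_k}^\pi,S_k)\le C\frac{(\log K)^{3/2}}{\sqrt K}\le C\Psi(\varepsilon).$$

This proves (4) for small $\varepsilon$. For the remaining values it follows from $|g|\le L$.

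*Step 3: proof of (i) and (ii).* Identity (11) applies because $g$ is bounded, and it gives (i) at once. For a Gibbs candidate, it gives $J(0,x_0;\pi)\le\hat J(0,x_0)+C\Psi(\varepsilon)$ for every $\pi$, and $J(0,x_0;\hat\pi)\ge\hat J(0,x_0)-C\Psi(\varepsilon)$. These two inequalities imply (ii).

*Step 4: proof of (iii).* With probability at least $c$, there is no arrival before $T$ and $a_0$ is so close to $a_*$ that $\sigma\sigma^\top(\cdot,\cdot,a_0)\succeq I/(2L)$. Since $\sigma\sigma^\top$ is bounded and Lipschitz, the corresponding generator can be written in divergence form with bounded coefficients.

By Aronson (1968), the fundamental solution of such a uniformly parabolic operator is at least $ct^{-d/2}\exp(-C|y-x_0|^2/t)$ for $t\le T$. Hence

$$\nu(dt,dy)\ge c\,e^{-C|y-x_0|^2/t}\,dy\,dt .$$

Let $0<\eta<1/e$. By the exponential martingale inequality, there is a constant $C_4$ such that $\mathbb P(|\tilde X_t^\pi-x_0|^2>C_4t\log(1/\eta))\le C\eta$ for all $t$ and $\pi$.

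Suppose that $\eta\le t\le T-\eta$ and $|y-x_0|^2\le C_4t\log(1/\eta)$. Then the set $[t,t+\eta]\times\{y':|y'-y|\le\eta\}$ has $\nu$-measure at least $c\eta^{C_5}$ for some constant $C_5$. By (17), $\bar g(t,y)\le C(\eta+\varepsilon^\alpha\eta^{-C_5})$. The left side of (4) therefore obeys the same bound. For small $\varepsilon$, take $\eta=\varepsilon^\kappa$ with $\kappa=\alpha/(C_5+1)$, and repeat Step 3. ∎

### Proof of Theorem 7

Take $d=2$, $n=1$, $T=1$, $\mathcal A=[0,1]$, and let $\beta,h,x_0$ be zero. With $\psi(w)=\operatorname{dist}(w,2\mathbb Z)$, let the two state coordinates follow

$$dX^1=dW,\qquad dX^2=|a-\psi(X^1)|\,dt .$$

*Step 1: the data rarely keep $X^2$ small.* Divide $[0,\frac12]$ into $K$ intervals of length $\Delta\le1/100$. Suppose that $W=w$ at the start of an interval. Choose a sign $\varsigma$ such that $\psi$ is affine between $w$ and $w+\varsigma/2$. Call the interval *good* if:

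- it contains no arrival;
- $|W-w|\le\sqrt\Delta$ throughout its first third;
- $\varsigma(W-w)\in[3\sqrt\Delta,5\sqrt\Delta]$ throughout its last third.

By Brownian scaling, each interval is good with conditional probability at least some $p_0>0$ that depends only on $\lambda$.

On a good interval the action is constant, and the values of $\psi(W)$ in the first and last thirds differ by at least $2\sqrt\Delta$. So $X^2$ increases by at least $\frac23\Delta^{3/2}$. By Chernoff's bound, at least $p_0K/2$ intervals are good, except with probability at most $e^{-p_0K/8}$.

Take $K=\lceil(8/p_0)\log(1/\varepsilon)\rceil$ and $\eta=p_0\sqrt\Delta/12$. Then, under every behavior policy,

$$\mathbb P(X^2_{1/2}<2\eta)\le\varepsilon,\qquad\eta\ge c/\sqrt{\log(1/\varepsilon)}. \tag{18}$$

*Step 2: the candidate.* Let $\varphi(t,x)=(t-\frac12)^+(2\eta-|x^2|)^+$ and $\pi_\eta(a|x)\propto\exp(-|a-\psi(x^1)|/\eta)$. This policy is admissible and satisfies $\pi_\eta\le2/\eta$. Under $\pi_\eta$, the variable $|a-\psi(x^1)|$ is a mixture of truncated exponentials, so its mean is at most $\eta$. The second coordinate of $\tilde X^{\pi_\eta}$ therefore stays in $[0,\eta]$, and

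$$\mathbb E\int_0^1\varphi(t,\tilde X_t^{\pi_\eta})\,dt\ge\eta/8 .$$

Set $\hat J=0$, $\hat q=\gamma\log\pi_\eta$ and $r=\hat q+\varphi$. The residual is $\varphi$, and (11) gives $J^*(0,0)-\hat J(0,0)\ge\eta/8$.

By (6) and (16), the defect equals $\int\varphi\,d\nu$. Since $X^2$ is nondecreasing, $\varphi$ vanishes along the whole episode unless $X^2_{1/2}<2\eta$. As $\varphi\le1$, (18) proves (i).

For the second reward $r=\hat q$, the residual is zero, so the candidate is optimal. The episodes under the two rewards coincide outside the event in (18), which proves (ii).

*Step 3: the policy error.* Take instead $\hat J=0$, $\hat q=0$ and $r=\varphi$. The residual is unchanged, and so are the defect and assertion (ii). Now $\hat\pi$ is uniform. The second coordinate of $\tilde X^{\hat\pi}_t$ is at least $t/4$, which exceeds $2\eta$ for $t\ge\frac12$. Hence $J(0,0;\hat\pi)=0$.

On the other hand, $J(0,0;\pi_\eta)\ge\eta/8-\gamma\log(2/\eta)\ge\eta/16$ for small $\gamma$. Both the value error and the policy error are then at least $\eta/16$. ∎

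### Proof of Theorem 8

Let $\varrho$ be the finite measure $\sum_k\mathbb P(Z_k\in\cdot\,,\ \tau_k<T)$. By (9),

$$F(\theta,w)=\int e^{w\cdot\arctan z}D^\theta(z)\,\varrho(dz).$$

This function is analytic in $w$, and all its $w$-derivatives are $C^1$ in $(\theta,w)$. Since $\arctan$ is bounded and injective, uniqueness of Laplace transforms shows that $F(\theta,\cdot)\equiv0$ if and only if $D^\theta=0$ $\varrho$-almost everywhere. By Theorem 4(ii), this happens exactly when $\theta=\theta^*$.

*Step 1: global identification.* For $\theta\ne\theta^*$, each zero of $F(\theta,\cdot)$ has finite order. So each such pair $(\theta,w)$ belongs to one of the countably many sets

$$H_{\mathbf i}=\{\partial_w^{\mathbf i}F=0,\ \nabla_w\partial_w^{\mathbf i}F\ne0\},$$

where $\mathbf i$ is a multi-index. For fixed $\mathbf i_0,\dots,\mathbf i_p$, the conditions $(\theta,w_j)\in H_{\mathbf i_j}$, $0\le j\le p$, define a $C^1$ manifold of codimension $p+1$ in the variables $(\theta,w_0,\dots,w_p)$. Its dimension is one less than the dimension of the space of $(w_0,\dots,w_p)$, so its projection onto that space is null. Outside a countable union of such projections, $\theta^*$ is the only common zero.

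*Step 2: local identification.* Suppose that $u\cdot\partial_\theta F(\theta^*,\cdot)\equiv0$ for some $u\in\mathbb R^p$. Let $(\dot J,\dot q)$ be the derivative of $(J^\theta,q^\theta)$ at $\theta^*$ in the direction $u$. Since $\dot J(T,\cdot)=0$, the pair $(J^{\theta^*}+\dot J,\ q^{\theta^*}+\dot q)$ is a candidate. The temporal difference is affine in the candidate, so the Laplace transform argument shows that the process $M$ of this pair is a martingale.

Let $\pi^*=\exp(q^{\theta^*}/\gamma)$. The function

$$\theta\mapsto\int(q^\theta-q^{\theta^*})\,\pi^*\,da=-\gamma\,\mathrm{KL}\big(\pi^*\,\|\,e^{q^\theta/\gamma}\big)$$

is maximal at $\theta^*$. Hence $\int\dot q\,\pi^*\,da=0$, and the perturbed pair is normalized for $\pi^*$. So is $(J^{\theta^*},q^{\theta^*})$. By Theorem 4(i), the two pairs agree on $\mathcal R\times\mathcal A$, and Assumption 3(iii) gives $u=0$.

The $p$ functions $\partial_{\theta_i}F(\theta^*,\cdot)$ are thus linearly independent. Consequently $\det[\partial_{\theta_i}F(\theta^*,w_j)]_{i,j=1}^p$ is a nonzero analytic function of $(w_1,\dots,w_p)$, and so it is nonzero almost everywhere.

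*Step 3: the rate.* Fix $(w_j)$ outside the two null sets. Write $\mathbf F(\theta)=(F(\theta,w_j))_{j=0}^p$, and define $\mathbf F_N$ likewise. Steps 1 and 2 and compactness give $|\mathbf F(\theta)|\ge c|\theta-\theta^*|$ on $\Theta$.

The contribution of one episode to $\mathbf F_N$ is square integrable, and it is Lipschitz in $\theta\in\Theta$ with a square-integrable constant. For such parametric classes, the bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) gives $\mathbb E\sup_\Theta|\mathbf F_N-\mathbf F|\le C/\sqrt N$. Since $|\mathbf F_N(\hat\theta_N)|\le|\mathbf F_N(\theta^*)|$ and $\mathbf F(\theta^*)=0$,

$$c\,|\hat\theta_N-\theta^*|\le|\mathbf F(\hat\theta_N)|\le2\sup_\Theta|\mathbf F_N-\mathbf F| .$$

Taking expectations completes the proof. ∎
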